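# Which Structural Assumptions Permit Unsupervised Risk Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Three conditionally independent views are enough to estimate a classifier's risk from unlabeled data. We determine every assumption that can take their place and that, like them, survives corruption and selection bias acting on each view separately. The answer depends on one quantity, the *coalition rank*. If it is bounded, then after almost every shift to a large enough alphabet, unlabeled data recover the labeled distribution at the parametric rate, up to naming a bounded number of pieces. If it is unbounded, then estimating the risk to error $\epsilon$ takes order $1/\epsilon^2$ labels, even with unlimited unlabeled data. In particular, $2t+1$ views are necessary and sufficient when groups of $t$ views may be arbitrarily dependent and the hidden grouping changes from example to example.

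## 1. Introduction

In *unsupervised risk estimation* we want the risk $R=\mathbb E[L(x,y)]$ of a model on a test distribution from which only $x$ is observed (Donmez et al., 2010). Some assumption must connect $x$ to $y$. Which assumptions suffice? Building on Dawid & Skene (1979) and Anandkumar et al. (2012), Steinhardt & Liang (2016a) showed that three conditionally independent views suffice, up to the names of the classes. They expected other structures to work too. They asked how dependence affects the number of views needed, and which Bayes nets allow risk estimation.

The three-view assumption is useful under distribution shift because it is hard to break. Each view can pass through its own noisy channel and cause its own selection bias, differently in each class, and the views remain independent. We take this stability as the meaning of "structural" and classify all assumptions that have it. They need not be described by a graph or by equations.

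Several works identify latent classes from other assumptions, such as a graph on the observed variables (Allman et al., 2015; Gordon et al., 2021) or marginal independence (Kanamori et al., 2026). Corruption or selection can destroy these assumptions, so those results complement ours.

The positive half of our result is a uniqueness theorem for tensor decompositions. Kruskal (1977) and Allman et al. (2009) treat rank-one summands, and De Lathauwer (2008) treats summands of small multilinear rank. The closest results concern secant varieties. Catalisano et al. (2015) show that, in enough variables, sums of generic reducible forms have the expected dimension when every factor has less than half the total degree. Blomenhofer & Casarotti (2023; 2025) obtain the expected dimension for invariant varieties of small dimension, including some defined by partition rank. Uniqueness then follows under a further condition on the tangent map (Massarenti & Mella, 2024). These theorems concern general points of known varieties. Our summands come from unknown and arbitrarily degenerate families, and our criterion has a converse covering every other family.

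We prove three things:

- **Estimation:** under bounded coalition rank, $O(1/\epsilon^2)$ unlabeled examples and $O(1)$ labels give the risk of every bounded loss to error $\epsilon$ (Theorem 2.2(a)).
- **Impossibility:** under every other structure, order $1/\epsilon^2$ labels are needed (Theorem 2.2(b)).
- **Dependence:** both questions of Steinhardt & Liang have exact answers in the presence of shift (Corollaries 3.1 and 3.2).

## 2. Framework and Main Result

A *source* is a distribution $p(x,y)$ of views $x_1,\dots,x_n$ and a label $y\in[k]$, where $k\ge2$ and every class has positive probability. View $v$ takes values in a finite alphabet $\mathcal X_v$ of any size. A *structure* is any set $\mathcal S$ of sources with the same $n$ and $k$. Continuous views are covered by taking their finite quantizations.

A *shift* to $d$ symbols is a collection $A$ of entrywise positive matrices $A_{jv}\in\mathbb R^{d\times\mathcal X_v}$ with column sums below 1. On an example of class $j$, each view independently turns into symbol $a$ with probability $A_{jv}(a,x_v)$. With the remaining probability it causes the example to be dropped. The test distribution is therefore

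$$p^A(\cdot,j)\ \propto\ (A_{j1}\otimes\cdots\otimes A_{jn})\,p(\cdot,j),\tag{1}$$

with one normalizing constant for all classes. The shifts form a bounded open set, which we equip with Lebesgue measure. Excluding a null set of shifts plays the role of the usual full-rank condition. A *loss* is a function $L:[d]^n\times[k]\to[-1,1]$, and its risk is $R=\mathbb E_{p^A}[L]$.

To see what can go wrong, take four views and two classes:

$$p(x,1)=f(x_1,x_2)\,a(x_3)\,b(x_4),\qquad p(x,2)=a'(x_1)\,b'(x_2)\,f'(x_3,x_4).$$

Each class has three independent groups of views. Yet replacing $f$ by $f+s\,a'b'$ and $f'$ by $f'-s\,ab$ moves mass between the classes without changing $p(x)$. The exchange is possible because $\{1,2\}$ and $\{3,4\}$ cover all the views. We will show that this is the only obstruction.

**Definition 2.1 (Coalition rank).** A *presentation* of a function $S(x_1,\dots,x_n)$ with $r$ terms is an expression

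$$S(x)=\sum_{a=1}^r\ \prod_{B\in\mathcal P_a}f_{a,B}(x_B),\tag{2}$$

where each $\mathcal P_a$ is a partition of $[n]$ into *blocks* and the factors $f_{a,B}$ are arbitrary real functions. Presentations of $k$ functions are *separated* if $B\cup B'\ne[n]$ whenever $B$ and $B'$ are blocks in two different presentations. The *coalition rank* $\operatorname{cr}(p)$ is the least $r$ such that $p(\cdot,1),\dots,p(\cdot,k)$ have separated presentations with at most $r$ terms each, or $\infty$ if there is none.

This is a constrained form of the partition rank of Naslund (2020). The covering constraint is the $Q^2$ condition of secure computation (Hirt & Maurer, 2000), applied across classes.

**Theorem 2.2.** *Let $\mathcal S$ be any structure.*

**(a)** *Suppose that $\operatorname{cr}(p)\le r$ on $\mathcal S$, and let $d\ge2krn$. There is an estimator, depending only on $(n,k,r,d)$, with the following guarantee. For every $p\in\mathcal S$ and almost every shift $A$ there is a constant $C$ such that, for all $0<\epsilon,\delta<1$, with probability at least $1-\delta$:*

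- *From $m\ge C\log(2/\delta)/\epsilon^2$ unlabeled test examples, it outputs at most $kr$ functions on $[d]^n$, called atoms. They can be assigned to classes so that the class sums $\hat p(\cdot,j)$ satisfy $\|\hat p-p^A\|_1\le\epsilon$. If $r=1$, there is exactly one atom per class.*
- *Given also at least $C\log(2/\delta)$ labeled test examples, it finds such an assignment.*

**(b)** *Suppose that $\operatorname{cr}$ is unbounded on $\mathcal S$. For every $d$ there is $p\in\mathcal S$ with the following property. Let $L$ be any loss with $L(\cdot,i)\ne L(\cdot,j)$ for all $i\ne j$, and draw $A$ uniformly. Any estimator given $p$, the exact unlabeled test distribution, and $o(1/\epsilon^2)$ labeled test examples is within $\epsilon$ of $R$ with probability tending to $0$ as $\epsilon\to0$.*

**Implications.** Labels alone achieve error $\epsilon$ with $O(1/\epsilon^2)$ examples. So the label complexity of a structure is either $O(1)$ or $\Theta(1/\epsilon^2)$, with nothing between. In the first case labels serve only to name the atoms, as in Castelli & Cover (1995).

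The guarantee in (a) holds for all losses at once. Minimizing the estimated risk over any class of models therefore gives excess risk at most $2\epsilon$. When $r=1$, no labels are needed to estimate the optimistic risk $\min_{\pi\in\mathrm{Sym}(k)}\mathbb E[L(x,\pi(y))]$ of Steinhardt & Liang. This case includes three independent views.

The source in (b) must be allowed to depend on $d$, because for $n\ge3$ each finite source has finite coalition rank. The theorem decides whether a fixed number of symbols per view suffices however complex the source is.

## 3. From Coalition Rank to Dependence Structures

We now apply the criterion to the two open questions. Proofs are in Section B.

**Degree of dependence.** Fix $s,t\ge1$, and consider two ways to allow dependence of degree $t$.

1. Given $y$ and a hidden variable $z\in[s]$, the views split into independent groups of size at most $t$. The split is unknown and may depend on $(y,z)$.
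2. Given $y$, the joint cumulant of $(f_v(x_v))_{v\in B}$ vanishes for all functions $f_v$ whenever $|B|>t$.

Neither structure limits the strength of the dependence. When $t\ge2$ and $s$ is large enough, both allow every pair of views to be dependent, with no bound on the rank of their joint table.

**Corollary 3.1.** *Each of these structures has bounded coalition rank if and only if $n\ge2t+1$.*

**Bayes nets.** Consider a Bayes net on the views, the label $y$, and hidden nodes. Assume that $y$ is a root and that every hidden node is an ancestor of a view. Some hidden nodes are *small*, with a fixed number (at least two) of states. The views and the other hidden nodes are *large*, with unrestricted finite alphabets.

**Corollary 3.2.** *Delete $y$ and the small nodes from the moral graph. The sources generated by the net have bounded coalition rank if and only if the views meet at least three connected components.*

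For a fixed network, then, the only assumption that works under shift is three views with a finite mediator, as considered by Steinhardt & Liang (2016b). Corollary 3.1 shows that much more is possible when the dependence pattern varies.

## 4. Estimation: Proofs

This section proves Theorem 2.2(a). We first show that the true decomposition into classes is one of finitely many candidates. We then show that all candidates whose classes can be shifted independently have a common refinement.

**Notation.** Let $V_B$ be the space of real functions on $[d]^B$, with $V_\emptyset=\mathbb R$ and $V=V_{[n]}$. The group $G=\mathrm{GL}_d(\mathbb R)^n$ acts on $V_B$ view by view. Its Lie algebra $\mathfrak g=(\mathbb R^{d\times d})^n$ acts by $XS=\sum_{v\in B}X_vS$, where $X_v$ acts on view $v$. The element $\iota=(\mathrm{Id},0,\dots,0)$ acts as the identity on $V$. The trace-free tuples form $\mathfrak s=[\mathfrak g,\mathfrak g]=[\mathfrak s,\mathfrak s]$. We use two standard facts:

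- **(F1)** If $0\ne S\in V_B$, the tensors $gS$ with $g$ near the identity span $V_B$.
- **(F2)** If $S\in V$ and $\mathfrak sS=0$, then $S=0$.

In a presentation $\Phi$ of $S\in V$, let $c_{a,B}$ be the product of the factors of term $a$ other than $f_{a,B}$. Define

$$I(\Phi)=\sum_{a,B}c_{a,B}\,V_B,\qquad I(S)=\bigcap_\Phi I(\Phi),\tag{3}$$

where the intersection is over all presentations of $S$ with at most $r$ terms. By the product rule, the velocity of $S$ under any smooth change of the factors lies in $I(\Phi)$. Hence $\mathfrak gS\subseteq I(S)$. Also $I(gS)=gI(S)$.

Call a decomposition $T=T_1+\dots+T_k$ into nonzero tensors *regular* if $\mathfrak g$ is spanned by those $X$ for which the $k$ subspaces $I(T_j)+X\,I(T_j)$ are linearly independent. The $I(T_j)$ are then independent and nonzero, so none equals $V$.

### Separated presentations give regular decompositions

**Lemma 4.1.** *Let nonzero $T_1,\dots,T_k\in V$ have separated presentations $\Phi_j$ with at most $r$ terms, and let $d\ge2krn$. Then $(g_1T_1,\dots,g_kT_k)$ is regular for almost every $g\in G^k$.*

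*Proof.* We push the subspaces towards disjoint sets of coordinates, in the spirit of algebraic shifting (Kalai, 2002).

Put $N=2rn$ and $U_j(h,X)=hI(\Phi_j)+XhI(\Phi_j)$ for $h\in G$. Since $X(cf)=(Xc)f+c(Xf)$, this is a sum of at most $N$ spaces $cV_B$, where each $B$ is a block of $\Phi_j$.

For now, restrict $X$ to tuples of diagonal matrices. For $K\subseteq[d]^n$, let $\rho_j(K)$ be the maximum over $(h,X)$ of the dimension of the restriction of $U_j(h,X)$ to $K$. The maximum is attained outside a proper algebraic set. It is unchanged by permuting the symbols of any view. Fix $h_1,\dots,h_k,X$ attaining all these maxima.

Choose disjoint $N$-element sets $\Lambda_1,\dots,\Lambda_k\subseteq[d]$, and define

$$O_j(x)=\{v:x_v\notin\Lambda_j\},\qquad \Omega_j=\{x:O_j(x)\subseteq B\text{ for some block }B\text{ of }\Phi_j\}.$$

For $i\ne j$ we have $O_i(x)\cup O_j(x)=[n]$. Separation therefore makes the $\Omega_j$ disjoint.

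Take $x\notin\Omega_j$ and write $O=O_j(x)$. Let $K$ be the box with sides $\Lambda_j\cup\{x_v\}$ for $v\in O$ and $\{x_v\}$ otherwise. No block of $\Phi_j$ contains $O$, so

$$\rho_j(K)\le N(N+1)^{|O|-1}<|K|.$$

Thus some point can be removed from $K$ without lowering $\rho_j$. Symbol permutations act transitively on $K$, so $x$ is such a point. On $U_j(h_j,X)$, evaluation at $x$ is therefore a linear combination of evaluations at the other points of $K$, all of which have smaller $|O_j|$. By induction, there are constants $\beta_{xx'}$ such that every $S\in U_j(h_j,X)$ satisfies

$$S(x)=\sum_{x'\in\Omega_j,\ |O_j(x')|<|O_j(x)|}\beta_{xx'}S(x')\qquad(x\notin\Omega_j).$$

Let $s_j\in G$ multiply the symbols outside $\Lambda_j$ by $\tau>0$ in every view. It multiplies $S(x)$ by $\tau^{|O_j(x)|}$ and commutes with $X$. Hence every unit vector of $U_j(s_jh_j,X)=s_jU_j(h_j,X)$ has norm $O(\tau)$ outside $\Omega_j$. For small $\tau$ these $k$ spaces are independent, and their sum has the largest possible dimension, $\sum_j\rho_j([d]^n)$. This dimension is then attained for almost every $g$ and diagonal $X$, which forces the $U_j(g_j,X)$ to be independent.

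Call $X\in\mathfrak g$ *good* if independence holds for almost every $g$. Almost every diagonal $X$ is good, and conjugates of good elements are good. So finitely many good elements span $\mathfrak g$. The lemma follows because $I(g_jT_j)\subseteq g_jI(\Phi_j)$. ∎

### Finitely many candidates

Let $V_+$ be the set of tensors with positive total mass. The next lemma uses standard semialgebraic geometry and is proved in Section A.

**Lemma 4.2.** *There are semialgebraic cones $V_+=Y_0\supset Y_1\supset\dots\supset Y_e=\emptyset$, closed in $V_+$ and depending only on $(n,k,r,d)$, with the following properties. Each $Y_i\setminus Y_{i+1}$ is a finite disjoint union of smooth semialgebraic manifolds, called strata, each a cone open in $Y_i$. On each stratum $M$:*

- **(S1)** *The regular decompositions of $T\in M$ are the values of finitely many smooth semialgebraic maps $\sigma:T\mapsto(T_1^\sigma,\dots,T_k^\sigma)$, called sheets. They are homogeneous of degree one.*
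- **(S2)** *The derivative of $T^\sigma_j$ maps the tangent space $\operatorname{Tan}_TM$ into $I(T^\sigma_j)$.*
- **(S3)** *For each sheet, the condition "$\mathfrak gT_j^\sigma\subseteq\operatorname{Tan}_TM$ for all $j$" holds everywhere on $M$ or nowhere.*

Call a sheet *admissible* if the condition in (S3) holds.

**Lemma 4.3.** *If $\operatorname{cr}(p)\le r$, then for almost every $A$ the decomposition $(p^A(\cdot,j))_j$ lies on an admissible sheet.*

*Proof.* By homogeneity we may use the unnormalized right-hand sides $T_j(A)$ of (1). They are nonzero and inherit separated presentations. The shifts for which this decomposition is not regular form a semialgebraic set. By Lemma 4.1 it has no interior, so it is null.

The remaining shifts fall into finitely many semialgebraic sets according to their stratum and sheet. Almost every shift is interior to one of these sets. At such a shift, replacing each $A_{jv}$ by $e^{sX_v}A_{jv}$, for one class $j$, keeps $\sum_iT_i(A)$ in the same stratum for small $s$. Differentiating shows that $XT_j(A)$ is tangent to the stratum. Now apply (S3). ∎

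### The candidates have a common refinement

**Proposition 4.4.** *Let $M$ have a nonempty set $\Sigma$ of admissible sheets. There are smooth maps $Q_\alpha:M\to V$, indexed by $\alpha:\Sigma\to[k]$, such that*

$$T_j^\sigma=\sum_{\alpha:\,\alpha(\sigma)=j}Q_\alpha\qquad\text{for all }\sigma\in\Sigma,\ j\in[k].$$

*At every point of $M$, each of these sums has at most $r$ nonzero terms.*

*Proof.* **Step 1: vector fields.** Fix $\sigma\in\Sigma$. Write $T_j=T^\sigma_j$, $I_j=I(T_j)$ and $W=\bigoplus_jI_j$, and let $e_j:W\to I_j$ be the projection. Differentiating $\sum_jT_j=T$ and using (S2) gives

$$\operatorname{Tan}_TM\subseteq W,\qquad dT_j=e_j\ \text{ on }\operatorname{Tan}_TM.\tag{4}$$

We also have

$$\mathfrak gw\subseteq W\ \Longrightarrow\ e_j(Xw)=Xe_j(w)\ \text{ for all }X\in\mathfrak g.\tag{5}$$

Indeed, the differences $e_j(Xw)-Xe_j(w)$ lie in $I_j+XI_j$ and sum to zero. By regularity they vanish for a spanning set of $X$, and they are linear in $X$.

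By admissibility, $D_{j,X}=XT_j$ is a vector field on $M$. Put $E_j=D_{j,\iota}$. Vector fields act on $V$-valued functions by differentiation, and (4) gives

$$D_{j,X}T_i=\delta_{ij}XT_i.\tag{6}$$

Hence $[D_{i,X},D_{j,Y}]=\delta_{ij}[Y,X]T_j$. So fields from different classes commute, and each $E_i$ commutes with every $D_{j,Y}$. Following the flows shows that, for $g\in G^k$ near the identity, the point $g\cdot T:=\sum_jg_jT_j$ lies in $M$ and has $\sigma$-decomposition $(g_jT_j)_j$.

**Step 2: a second sheet splits along the first.** Use primes for the objects attached to another sheet $\sigma'\in\Sigma$. Fix $l\in[k]$ and put $S=T'_l$. Since $\mathfrak gT_j\subseteq\operatorname{Tan}_TM\subseteq W'$, equations (4) and (5) for $\sigma'$ give

$$D_{j,X}S=e'_l(XT_j)=Xe'_l(T_j)=XE_jS.\tag{7}$$

Let $S_j=E_jS$, so that $\sum_jS_j=e'_l(T)=S$. For $i\ne j$,

$$D_{i,Y}D_{j,X}S=XE_jD_{i,Y}S=XY\,E_iE_jS.$$

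Differentiating in the other order gives $YX\,E_iE_jS$. Thus $\mathfrak s$ annihilates $E_iE_jS$, which vanishes by (F2). It follows that $E_jS_i=\delta_{ij}S_j$, and so $D_{i,X}S_j=E_jD_{i,X}S=\delta_{ij}XS_j$. Integrating along the flows,

$$S(g\cdot T)=\sum_jg_jS_j(T).\tag{8}$$

**Step 3: $S_j$ lies in $I_j$.** Fix $T$ and $i\ne j$. The vector $S$ is everywhere tangent to $M$, so (8) lies in $\bigoplus_ag_aI_a$. Take $g_i=h$, $g_j=e^{s\iota}$ and all other $g_a$ equal to the identity. The space does not depend on $s$, so differentiating in $s$ gives

$$S_j(T)\in hI_i\oplus\bigoplus_{a\ne i}I_a\qquad\text{for all }h\text{ near the identity.}$$

Let $w(h)$ be the component in $hI_i$, a smooth function of $h$. Its derivative along $e^{sX}h$ at $s=0$ lies in $hI_i+XhI_i$. The derivative also lies in $\bigoplus_{a\ne i}I_a$, because $S_j(T)$ is fixed. By regularity at the shifted point it vanishes for a spanning set of $X$, hence for all $X$.

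So $w$ is constant, and $h^{-1}w\in I_i$ for all $h$ near the identity. Since $I_i\ne V$, (F1) gives $w=0$. This holds for every $i\ne j$, so $S_j\in I_j$.

**Step 4: the atoms.** From $S=\sum_jS_j$ we now get $S_j=e_j(S)$. By (4), this says that $E_jT'_l=E'_lT_j$. Using (7) with the sheets exchanged,

$$[E_j,D'_{l,Y}]=YE_jT'_l-D'_{l,Y}T_j=Y(E_jT'_l-E'_lT_j)=0.$$

Thus every $E^\sigma_j$ commutes with the fields of every admissible sheet. Define

$$Q_\alpha=\Big(\prod_{\sigma\in\Sigma}E^\sigma_{\alpha(\sigma)}\Big)\,\mathrm{id}_M.$$

For each $\sigma$, the field $\sum_jE_j^\sigma$ is the Euler field $T\mapsto T$, which sends $\mathrm{id}_M$ to itself. Summing over all $\alpha$ with $\alpha(\sigma)=j$ therefore gives $E_j^\sigma\,\mathrm{id}_M=T_j^\sigma$, as required. Commutation and (6) also give

$$D^\sigma_{j,X}Q_\alpha=\mathbb 1[\alpha(\sigma)=j]\,XQ_\alpha.\tag{9}$$

**Step 5: counting the atoms.** Consider the tuples $(X_\alpha)$ of elements of $\mathfrak g$ such that $Z=\sum_\alpha X_\alpha Q_\alpha$ is tangent to $M$ and $ZQ_\alpha=X_\alpha Q_\alpha$ for all $\alpha$. They form a Lie algebra, since the bracket of the fields of $(X_\alpha)$ and $(Y_\alpha)$ is the field of $([Y_\alpha,X_\alpha])$ and acts accordingly.

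By (9), this algebra contains every tuple $(\mathbb 1[\alpha(\sigma)=j]X)_\alpha$. Brackets intersect the supports of such tuples. As $\mathfrak s=[\mathfrak s,\mathfrak s]$, the algebra contains $\mathfrak s$ in each coordinate $\alpha$ separately. Following the flows from $T\in M$, for all $g_\alpha\in\mathrm{SL}_d(\mathbb R)^n$ near the identity the tensor

$$F=\sum_{\alpha(\sigma)=j}g_\alpha Q_\alpha(T)\tag{10}$$

is a value of $T^\sigma_j$. So $I(F)\ne V$, and $F$ has a presentation with at most $r$ terms, each with at least two blocks.

We finish with the geometric rank argument of Kopparty et al. (2020). View $F$ as a multilinear form, and consider the cone

$$\{u\in(\mathbb C^d)^{n-1}:F(u_1,\dots,u_{n-1},\cdot)=0\}.$$

Its codimension is at most $r$, since it suffices to make one factor not involving view $n$ vanish in each term. By upper semicontinuity of the dimension of projective fibers, this bound is a Zariski-closed condition on $F$. As $\mathrm{SL}_d(\mathbb R)$ is connected, it holds for (10) with arbitrary $g_\alpha\in\mathrm{SL}_d(\mathbb R)^n$. It also holds for scalar multiples and limits of these tensors.

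Suppose that $r+1$ of the atoms in (10) are nonzero, and number them $a=1,\dots,r+1\le d$. Transform atom $a$ so that its entry at $(a,\dots,a)$ is nonzero. Then, in each of its views, multiply symbol $a$ by $\tau^{d-1}$ and the other symbols by $\tau^{-1}$. Leave any further atoms fixed. As $\tau\to\infty$, the tensor $\tau^{-n(d-1)}F$ tends to a diagonal tensor with $r+1$ nonzero entries. Its cone is given by $\prod_{v<n}u_{v,a}=0$ for $a\le r+1$, which has codimension $r+1$. This is a contradiction. ∎

### Proof of Theorem 2.2(a)

Let $H$ be the hyperplane of tensors of mass 1. Distances are Euclidean.

> **Algorithm 1.** Input: $\delta$ and $m$ unlabeled examples.
> 1. Let $\hat T$ be their empirical distribution, and set $\eta=(1+\sqrt{\log(2/\delta)})/\sqrt m$.
> 2. Take the largest $i$ with $\operatorname{dist}(\hat T,Y_i\cap H)\le\eta$, and a nearest point $\tilde T\in Y_i\cap H$.
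> 3. Output the nonzero $Q_\alpha(\tilde T)$. (If the stratum of $\tilde T$ has no admissible sheet, output $\tilde T$.)
> 4. Given labeled examples, choose the assignment of atoms to classes that is closest to their empirical distribution.

Take $A$ as in Lemma 4.3. Let $T$ be the unlabeled test distribution, lying in a stratum $M\subseteq Y_i\setminus Y_{i+1}$. We have $\mathbb E\|\hat T-T\|\le m^{-1/2}$, so McDiarmid's inequality gives $\|\hat T-T\|\le\eta$ with probability at least $1-\delta/2$.

The point $T$ has positive distance from $Y_{i+1}\cap H$, and $M$ is open in $Y_i$. So for small $\eta$, step 2 selects this $i$ and a point $\tilde T\in M$ within $2\eta$ of $T$. By smoothness, $Q_\alpha(\tilde T)=Q_\alpha(T)+O(\eta)$. Proposition 4.4, applied to the true sheet, now gives the first claim for large enough $C$.

The assignments of the exact atoms $Q_\alpha(T)$ yield finitely many functions on $[d]^n\times[k]$, one of which is $p^A$. Let $\gamma>0$ be a lower bound on the distance from $p^A$ to the others. For small $\eta$, using $\tilde T$ moves each function by less than $\gamma/4$. With $O(\gamma^{-2}\log(2/\delta))$ labeled examples, their empirical distribution is within $\gamma/4$ of $p^A$ with probability at least $1-\delta/2$. Step 4 then selects an assignment whose exact version is $p^A$. ∎

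## 5. Impossibility: Proofs

To prove Theorem 2.2(b), we write each class as a polynomial in boundedly many pieces that a shift can move freely. If the coalition rank is large, two of these pieces permit the exchange of Section 2. We use one external result.

**Theorem 5.1** (Ananyan & Hochster, 2020; Erman et al., 2019, Theorem 1.6)**.** *For all $N$ and $n$ there is $s(N,n)$ with the following property. Take at most $N$ homogeneous real polynomials, in any number of variables, of degrees between $1$ and $n$. Either they form a regular sequence, and hence are algebraically independent, or a nontrivial linear combination of those of some one degree is a sum of at most $s(N,n)$ products of two homogeneous polynomials of positive degree.*

Fix $d$, and let $P\ne0$ be a function on $\prod_v\mathcal X_v$. A *free family* for $P$ is a list of functions $\xi_a(x_{B_a})$, with nonempty blocks $B_a\subseteq[n]$, such that:

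1. $P=F(\xi)$ for a polynomial $F$ in which every variable occurs, and the blocks of each monomial partition $[n]$.
2. The entries of all the tensors $A\xi_a:=(\bigotimes_{v\in B_a}A_v)\xi_a$ are algebraically independent polynomials in the matrices $A_v\in\mathbb R^{d\times\mathcal X_v}$.

The next lemma is a multilinear version of known regularization and universality results (Ananyan & Hochster, 2020; Kazhdan & Ziegler, 2020; Bik et al., 2021).

**Lemma 5.2.** *Every $P\neq0$ has a free family of size at most $N_0(n,d)$.*

*Proof.* Start with the list $(P)$. Suppose that a list of $N$ nonzero functions satisfies condition 1 but not condition 2. By Theorem 5.1, some nontrivial combination $\sum\beta_{a,x}(A\xi_a)(x)$ is a sum of at most $s=s(Nd^n,n)$ products.

Choose $B$ and $x\in[d]^B$ with $\beta_{a,x}\ne0$ for some $a$ with $B_a=B$. Extract the part of the identity that has degree one in row $x_v$ of $A_v$ for each $v\in B$, and degree zero in all other rows. It expresses $\sum_{a:B_a=B}\beta_{a,x}\xi_a$ as a sum of at most $2^ns$ products of two functions on complementary nonempty subsets of $B$.

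Solve for one $\xi_a$ and substitute into $F$. Add the factors of the nonzero products to the list, and drop the variables that no longer occur. Condition 1 is preserved.

Record the number of functions of each block size, largest size first. Each step lowers this vector lexicographically, and each vector has finitely many possible successors, determined by $n$ and $d$. By König's lemma, the process stops with a list of size bounded in terms of $n$ and $d$. ∎

**Lemma 5.3.** *Suppose that classes $i\ne j$ of $p$ have free families with members $\xi_a$ and $\xi'_b$ whose blocks satisfy $B\cup B'=[n]$. Then $p$ has the property in Theorem 2.2(b).*

*Proof.* **The exchange.** Let $\zeta=A_i\xi$ and $\zeta'=A_j\xi'$ be the shifted families. The unnormalized shifted classes are $F(\zeta)$ and $F'(\zeta')$. These are affine in $\zeta_a$ and $\zeta'_b$ respectively, with coefficients $c\in V_{[n]\setminus B}$ and $c'\in V_{[n]\setminus B'}$ that depend only on the other members.

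The entry $c(1,\dots,1)$ is the nonzero polynomial $\partial F/\partial\xi_a$ evaluated at algebraically independent entries. So $c$, and likewise $c'$, is not identically zero.

The sets $[n]\setminus B$, $[n]\setminus B'$ and $B\cap B'$ partition $[n]$. Multiplying $A_i$ and $A_j$ by elements of $G$ transforms $c$ and $c'$ independently. By (F1), the products $cc'h$ span $V$ as $A$ and $h\in V_{B\cap B'}$ vary. So we can fix $h$ such that

$$\langle L(\cdot,i)-L(\cdot,j),\ cc'h\rangle$$

is a nonzero polynomial in $A$. It is then nonzero almost everywhere.

By the Jacobian criterion for algebraic independence, $(A_i,A_j)\mapsto(\zeta,\zeta')$ is a submersion almost everywhere. Near such a point, complete $(\zeta,\zeta')$ and the shifts of the other classes to local coordinates. Define a flow $\varphi_s$ on shifts by

$$\zeta_a\mapsto\zeta_a+s\,c'h,\qquad\zeta'_b\mapsto\zeta'_b-s\,ch,$$

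fixing all other coordinates. This adds $s\,cc'h$ to class $i$ and subtracts it from class $j$. The unlabeled distribution is unchanged, while the risk changes linearly with nonzero slope.

**The label bound.** Almost every shift therefore has a closed ball $K$ around it on which the flow exists for small $s$ and the slope has absolute value at least some $\kappa>0$. Let $\psi(A)$ be the success probability of an estimator using $\ell=o(1/\epsilon^2)$ labels. Fix an integer $J$, and put $s_u=3u\epsilon/\kappa$ for $u=1,\dots,J$.

Test probabilities are bounded below near $K$, so $\mathrm{KL}(p^{\varphi_sA}\,\|\,p^A)=O(s^2)$ uniformly on $K$. By Pinsker's inequality, the laws of the data under $A$ and $\varphi_{s_u}A$ differ by $O(\sqrt\ell\,J\epsilon)=o(1)$ in total variation. The $J$ risks are at least $3\epsilon$ apart, so the corresponding success events are disjoint. Hence

$$\sum_{u=1}^J\psi(\varphi_{s_u}A)\le1+o(1).$$

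Now integrate over $K$. Since $\varphi_s\to\mathrm{id}$ in $C^1$ and $0\le\psi\le1$, each term integrates to $\int_K\psi+o(1)$. Thus $\limsup_{\epsilon\to0}\int_K\psi\le\operatorname{vol}(K)/J$ for every $J$. Finitely many such balls cover all but an arbitrarily small measure of shifts, so the average of $\psi$ tends to $0$. ∎

### Proof of Theorem 2.2(b)

Choose $p\in\mathcal S$ with $\operatorname{cr}(p)>2^{N_0(n,d)}$, and apply Lemma 5.2 to each class. The monomials give presentations with at most $2^{N_0(n,d)}$ terms. These cannot be separated, so Lemma 5.3 applies. ∎

## 6. Discussion

An assumption that survives view-wise shift and permits risk estimation must contain product structure, although it may be hidden inside a signed mixture. The requirement of three views is the simplest case of a covering condition: no two freely dependent groups from different classes may contain all the views.

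Our result concerns what is statistically possible. The constant $C$ depends on the source and the shift, and we give no explicit bound on it. Algorithm 1 relies on quantifier elimination and is not practical.

**Open question.** For fixed $n$, can the atoms be found in time polynomial in $k$, $r$ and $d$?

Selection is needed only for the lower bound. Suppose that the views pass through random channels with $d+1$ outputs and no example is dropped. Discarding the examples that contain a given symbol produces a random shift to $d$ symbols. Every example avoids some symbol, so part (a) still recovers the labeled distribution with $O(1)$ labels. Without selection, however, further assumptions work, such as independence of three views among many.

**Open question.** Which structures permit risk estimation when shifts may corrupt views but never drop examples?

## References

Allman, E., Matias, C., and Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

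Allman, E., Rhodes, J., Stanghellini, E., and Valtorta, M. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 2015.

Anandkumar, A., Hsu, D., and Kakade, S. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

Ananyan, T. and Hochster, M. Small subalgebras of polynomial rings and Stillman's conjecture. *Journal of the AMS*, 2020.

Bik, A., Danelon, A., Draisma, J., and Eggermont, R. Universality of high-strength tensors. arXiv:2105.00016, 2021.

Blomenhofer, A. T. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

Blomenhofer, A. T. and Casarotti, A. On defectivity of joins, reducible secants and Fröberg's conjecture. arXiv:2509.10443, 2025.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Castelli, V. and Cover, T. On the exponential value of labeled samples. *Pattern Recognition Letters*, 1995.

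Catalisano, M. V., Geramita, A. V., Gimigliano, A., Harbourne, B., Migliore, J., Nagel, U., and Shin, Y. S. Secant varieties of the varieties of reducible hypersurfaces in $\mathbb P^n$. arXiv:1502.00167, 2015.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

De Lathauwer, L. Decompositions of a higher-order tensor in block terms, Part II. *SIAM Journal on Matrix Analysis and Applications*, 2008.

Donmez, P., Lebanon, G., and Balasubramanian, K. Unsupervised supervised learning I. *JMLR*, 2010.

Erman, D., Sam, S., and Snowden, A. Big polynomial rings and Stillman's conjecture. *Inventiones Mathematicae*, 2019. arXiv:1801.09852.

Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. Causal inference despite limited global confounding via mixture models. arXiv:2112.11602, 2021.

Hirt, M. and Maurer, U. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 2000.

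Kalai, G. Algebraic shifting. In *Computational Commutative Algebra and Combinatorics*, 2002.

Kanamori, T., Hirose, Y., and Yamamoto, S. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.

Kazhdan, D. and Ziegler, T. Properties of high rank subvarieties of affine spaces. *Geometric and Functional Analysis*, 2020.

Kopparty, S., Moshkovitz, G., and Zuiddam, J. Geometric rank of tensors and subrank of matrix multiplication. *CCC*, 2020.

Kruskal, J. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

Massarenti, A. and Mella, M. Bronowski's conjecture and the identifiability of projective varieties. *Duke Mathematical Journal*, 2024.

Naslund, E. The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. *Journal of Combinatorial Theory A*, 2020.

Steinhardt, J. and Liang, P. Unsupervised risk estimation with only structural assumptions. Manuscript, 2016a.

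Steinhardt, J. and Liang, P. Unsupervised risk estimation using only conditional independence structure. *NIPS*, 2016b.

## A. Proof of Lemma 4.2

We use the following facts (Bochnak et al., 1998). First-order definable subsets of real space are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic choice functions. Semialgebraic sets have cylindrical decompositions into smooth cells, on which given semialgebraic maps are smooth. Finally, $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty semialgebraic $Z$.

There are finitely many choices of partitions in (2). So the relation $w\in I(S)$ and the set of regular decompositions are semialgebraic.

**Derivatives lie in $I(S)$.** Let $S:M\to V$ be a smooth semialgebraic map on a manifold. We claim that $dS$ maps $\operatorname{Tan}_zM$ into $I(S(z))$ outside a set of smaller dimension.

Otherwise the inclusion fails on an open set. There, choose semialgebraically a presentation $\Phi(z)$ of $S(z)$ such that $I(\Phi(z))$ does not contain the image of $dS$. On a smaller open set its partitions are constant and its factors are smooth. This contradicts the product rule.

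**Finiteness.** If some $T$ had infinitely many regular decompositions, they would contain a smooth semialgebraic curve. At a general point of the curve, the velocities $\dot T_j$ lie in the independent spaces $I(T_j)$ and sum to zero. They would all vanish, which is a contradiction.

**The strata.** Given $Y_i\ne\emptyset$, decompose $Y_i\cap H$ into smooth cells over which the regular decompositions are graphs of finitely many smooth maps. Extend the cells and maps by positive scaling, which preserves regularity. Let $Y_{i+1}$ be the closure in $V_+$ of the union of:

- the cells of less than maximal dimension;
- the sets $\overline Z\setminus Z$, for the remaining cells $Z$;
- the subsets of those cells where (S2) fails;
- the boundaries, within those cells, of the sets where the condition in (S3) holds.

Each is a cone of dimension less than $\dim Y_i$, so the construction terminates. The connected components of $Y_i\setminus Y_{i+1}$ are open in $Y_i$ and satisfy (S1)–(S3). ∎

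## B. Proofs of Corollaries 3.1 and 3.2

**Diagonal sources.** Fix a partition of $[n]$ for each class, such that a block of class 1 and a block of class 2 cover $[n]$. Within each class, let the views of each block be copies of one uniform variable on $[D]$, independently across blocks. We claim that these sources have unbounded coalition rank as $D$ grows.

When $D\ge d^n$, the block distributions form a free family. Indeed, different blocks involve different matrices, and for each block the map $(A_v)_{v\in B}\mapsto\sum_{u\le D}\bigotimes_{v\in B}A_v(\cdot,u)$ is onto $V_B$.

If the rank were bounded by $r$, we could take $d=2krn$. Theorem 2.2(a), with simulated unlabeled examples and $\lceil1/\epsilon\rceil$ labels, would then succeed with probability tending to 1. This contradicts Lemma 5.3.

**Corollary 3.1.** The first structure has presentations with at most $s$ terms and blocks of size at most $t$. The moment–cumulant formula gives the same for the second, with at most $n^n$ terms. If $n\ge2t+1$, these presentations are separated.

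If $n\le2t$, make the first $\min(t,n)$ views a block in class 1 and the last $\min(t,n)$ views a block in class 2. Let all other blocks be singletons. The resulting diagonal sources belong to both structures. ∎

**Corollary 3.2.** The large nodes of each conditional probability table lie in one component. So for fixed values of $y$ and the small nodes, the joint distribution factors over the components. Summing out the hidden nodes gives one term for each joint value of the small nodes. All terms use the same partition of the views, so the presentations are separated if that partition has at least three blocks.

Conversely, suppose that the partition has at most two blocks. Give every large node a value in $[D]$, copied from a large parent if it has one and drawn uniformly otherwise. Give every node except $y$ a flag, which is on exactly when the flags of its parents are on and its large parents have equal values. No node uses $y$.

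Every hidden node is an ancestor of a view. So the flags of the views are all on exactly when the values are constant on each component. Given this event, the values of the components are independent and uniform.

Restricting each view to the symbols whose flag is on, and renormalizing, cannot increase coalition rank. It produces a diagonal source with at most two blocks, and these have unbounded rank. ∎
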